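# Maximal CA-Controllable and CA-Observable Sublanguages under Edit Attacks: Regularity and Closure under Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Shu and Lin recently showed that CA-observability, the observability condition for supervisory control under cyber attacks, is not closed under intersection. They also left open how to find a maximal CA-controllable and CA-observable sublanguage. We connect these two issues for finite plants, regular prefix-closed specifications and edit attacks, which replace or delete single events and freely insert designated events. Permissiveness is measured by the large language.

We single out the *principal* attacks. An event-based edit attack is principal exactly when CA-observability is closed under intersection for every plant. In particular, every event-based combination of optional deletions and free insertions is principal. Under a principal attack, one can decide whether some safe supervisor allows a given regular lower bound. If so, one can compute a finite-state one that is maximally permissive among all safe supervisors. The proof uses Diego's theorem from intuitionistic logic and does not give an efficient algorithm.

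Conversely, take any non-principal event-based edit attack that only replaces events or that leaves one event secure. We construct a plant and a specification that have maximal CA-controllable and CA-observable sublanguages, none of them regular.

## I. Introduction

In supervisory control of discrete event systems, a closed specification can be achieved exactly when it is controllable and observable [1], [2]. When it is not, one looks for a large achievable sublanguage. Observability is not closed under union, so in general the best possible outcome is a maximal sublanguage.

Without attacks, this problem is well understood. Maximal sublanguages were obtained as limits in [3], computed online in [4], and realized by finite-state supervisors in [5]. In [6], the maximal sublanguage can also be required to contain a given lower bound. These methods rely on each string having a single observation.

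Unreliable or hostile channels give a string many observations. Control with losses and delays is studied in [7], and resilient supervisors for several attack models are designed in [8]–[10]. Zheng, Shu and Lin [11] introduced what is now called the ALTER model of attacks. They bound the closed-loop behavior by a *large language*, and they characterize large languages by CA-controllability and CA-observability. Deterministic and nonblocking control in this model are treated in [12].

The closest work is [13]. It gives a test for CA-observability, shows that this property is closed under neither union nor intersection, and computes one CA-controllable and CA-observable sublanguage. That sublanguage need not be maximal, because the supervisor's state estimates are not those of its own closed loop. Finding a maximal sublanguage is stated there as an open problem.

The difficulty is a circular dependence. A decision at one observation changes the estimates at other observations, which changes further decisions. It is not clear that finite memory can resolve this. We show that the answer is tied to closure under intersection. For finite plants, regular closed specifications and edit attacks, the contributions are as follows.

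1. We define principal attacks. An event-based attack is principal if and only if CA-observability is closed under intersection for all plants (Theorem 1).
2. We solve the open problem for all principal attacks, including transition-based ones. Whenever a solution containing a prescribed regular lower bound exists, a regular maximal one can be computed (Theorem 4). Unobservable events and actuator attacks are allowed. This extends the synthesis result of [6], although not its efficiency.
3. We prove the converse for event-based attacks that only replace events or that leave one event secure. If such an attack is not principal, then for some plant no finite-state supervisor is maximally permissive (Theorem 5).

Section II fixes the model, and Section III introduces principal attacks. Sections IV and V contain the synthesis procedure and the converse. Section VI concludes. Proofs are in the appendices.

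## II. Supervisory Control under Edit Attacks

### A. Discrete Event Systems

The plant is a finite, accessible, deterministic automaton $G=(Q,\Sigma,\delta,q_0)$. We also regard its set of transitions $\delta$ as an alphabet, and write $\mathrm{ev}(a)$ for the event of $a\in\delta$. A *path* is a word of consecutive transitions, and a *run* is a path from $q_0$. Strings of $L(G)$ are identified with runs. A word in $\delta^*$ need not be a path. "Closed" means prefix-closed, and "subword" means scattered subword.

The observable events form $\Sigma_o$. Let $\Sigma_u=\Sigma_{uc}\cup\Sigma_c^a$ consist of the events that are uncontrollable or subject to actuator attacks.

### B. Edit Attacks in the ALTER Model

An *edit attack* is given by a set $I\subseteq\Sigma_o$ of insertable events and, for each $a\in\delta$, a nonempty set $R_a\subseteq\Sigma_o\cup\{\varepsilon\}$ of possible readings. Unobservable transitions have $R_a=\{\varepsilon\}$. The observations of a word are

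$$\Phi(a_1\cdots a_n)=I^*R_{a_1}I^*\cdots R_{a_n}I^*,\qquad \Phi(\varepsilon)=I^*.$$

Thus $\Phi(xy)=\Phi(x)\Phi(y)$. This is the ALTER model with attack languages $R_aI^*$. When $I\ne\emptyset$, the leading $I^*$ corresponds to a start-up transition with attack language $I^*$.

The attack is *event-based* if $R_a$ depends only on $\mathrm{ev}(a)$. It is then described by an *attack type* $(\Sigma_o,I,(R_\sigma)_{\sigma\in\Sigma_o})$. A type applies to every plant with observable events $\Sigma_o$, whatever its unobservable events and its set $\Sigma_u$.

A type is *replacement-only* if $I=\emptyset$ and no $R_\sigma$ contains $\varepsilon$. An event $\#\in\Sigma_o$ is *secure* if $R_\#=\{\#\}$ and $\#$ belongs neither to $I$ nor to any other $R_\sigma$.

### C. Supervisory Control

A supervisor is a map $\mathcal S:\Sigma_o^*\to2^\Sigma$. Its large language $L_a(\mathcal S^a/G)$ contains $\varepsilon$. It contains $s\sigma\in L(G)$ if and only if it contains $s$ and either $\sigma\in\Sigma_u$ or $\sigma\in\mathcal S(w)$ for some $w\in\Phi(s)$. This language is an upper bound on the closed-loop behavior, and the bound can be strict [11, Remark 1]. As in [13], we use it to measure both safety and permissiveness.

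A closed language $L\subseteq L(G)$ is *CA-controllable* if $L\Sigma_u\cap L(G)\subseteq L$. Put

$$\partial_\sigma L=\{s\in L: s\sigma\in L(G)\setminus L\}.$$

The language $L$ is *CA-observable* if every $s\sigma\in L$ has a *witness*, that is, an observation $w\in\Phi(s)\setminus\Phi(\partial_\sigma L)$.

The large languages are exactly the nonempty closed languages with both properties [11]. Such a language $L$ is realized by the supervisor $\mathcal S_L$ that disables each $\sigma$ exactly on $\Phi(\partial_\sigma L)$.

Let $K\subseteq L(G)$ be a regular closed specification. A *solution* is a nonempty, closed, CA-controllable and CA-observable sublanguage of $K$. It is *maximal* if no solution, regular or not, strictly contains it. A supervisor is *maximally permissive* if its large language is a maximal solution.

A supervisor is *finite-state* if all sets $\{w:\sigma\in\mathcal S(w)\}$ are regular. Images and preimages under $\Phi$ preserve regularity. Hence a solution has a finite-state supervisor if and only if it is regular.

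## III. Principal Attacks and Closure under Intersection

**Definition 1.** A reading $r\in R_a$ is a *signature* of $a$ if

$$(\forall a'\in\delta\cup\{\varepsilon\})\quad r\in\Phi(a')\ \Rightarrow\ \Phi(a)\subseteq\Phi(a').$$

An edit attack is *principal* if every transition has a signature. An attack type is principal if the same holds with $\Sigma_o$ in place of $\delta$.

A signature is a most informative reading. The condition is analogous to the full reports condition in communication games [14]. A principal type gives a principal attack on every plant.

**Example 1.** Suppose each $R_\sigma$ is $\{\sigma\}$ or $\{\sigma,\varepsilon\}$, and $I$ is arbitrary. Then $\sigma$ is its own signature. Indeed, $\sigma\in\Phi(\sigma')$ with $\sigma'\neq\sigma$ requires $\sigma\in I$ and $\varepsilon\in\Phi(\sigma')$, and then $\Phi(\sigma)\subseteq I^*\subseteq\Phi(\sigma')$. Replacement-only types with a reflexive and transitive replacement relation are principal as well.

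The type with $I=\emptyset$, $R_\alpha=\{\alpha,\beta\}$, $R_\beta=\{\beta,\gamma\}$ and $R_\gamma=\{\gamma\}$ is not principal, because $\beta$ has no signature.

For a principal attack, fix signatures $\mathrm{sg}(a)$ and extend $\mathrm{sg}$ to words by concatenation. Define a preorder on $\delta^*$ by

$$x\preceq x'\iff\Phi(x)\subseteq\Phi(x').$$

Write ${\downarrow}$ and ${\uparrow}$ for downward and upward closure. Sets fixed by these closures are *down-sets* and *up-sets*.

**Proposition 1.** Under a principal attack, the following are equivalent:

- (a) $x\preceq x'$;
- (b) $\mathrm{sg}(x)\in\Phi(x')$;
- (c) there is an *alignment* $x=a_1\cdots a_n$, $x'=a_1'\cdots a_n'$ with $a_i,a_i'\in\delta\cup\{\varepsilon\}$ and $a_i\preceq a_i'$.

Moreover, a closed language $L\subseteq L(G)$ is CA-observable if and only if

$$s\sigma\in L\ \Rightarrow\ s\notin{\downarrow}\partial_\sigma L. \tag{1}$$

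**Theorem 1.** An attack type is principal if and only if, for every plant, the intersection of any two closed CA-observable languages is CA-observable.

Call a transition $a$ *soft* if $\varepsilon\in R_a$, or equivalently $\varepsilon\preceq a$. Call it *hard* otherwise. These transitions form the sets $\delta_s$ and $\delta_h$. The *level* $\ell(x)$ is the number of hard letters in $x$. For principal attacks, Proposition 1 gives three facts.

- **(O1)** The preorder is compatible with concatenation. If $xy\preceq z$, then $z=x'y'$ with $x\preceq x'$ and $y\preceq y'$.
- **(O2)** Inserting soft letters moves a word upward. If $x\preceq x'$, then $\ell(x')\le\ell(x)$.
- **(O3)** The operations ${\downarrow}$ and ${\uparrow}$ effectively preserve regularity.

## IV. Synthesis of Maximal Sublanguages

Throughout this section, the attack is principal and $M\subseteq K$ is a nonempty regular closed lower bound. The problem of [13] is the case $M=\{\varepsilon\}$.

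### A. Fixed and Free Transitions

Let $F_\sigma=\delta^*$ for $\sigma\in\Sigma_u$, and let $F_\sigma={\uparrow}\{s:s\sigma\in M\}$ otherwise. Replace $G$ by its accessible product with complete automata for $K$ and the sets $F_\sigma$. The new transitions inherit their readings, so the control problem and principality are unchanged. Membership of a run in $K$ or $F_\sigma$ now depends only on its last state. A state is *legal* if the runs ending there belong to $K$.

A transition $(q,\sigma,q')$ is *fixed* if the runs ending in $q$ belong to $F_\sigma$. It is *free* otherwise. Let $Q^\uparrow$ consist of the legal states from which no path of fixed transitions reaches an illegal state. Every transition leaving $Q^\uparrow$ is free.

By CA-controllability and (1), a solution containing $M$ is closed under extension by fixed transitions. All its runs therefore end in $Q^\uparrow$. In particular, no such solution exists if $q_0\notin Q^\uparrow$. From now on we assume $q_0\in Q^\uparrow$.

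### B. Policies

A policy lists the disablements that apply until the next hard transition. Formally, a *policy* is a set $e={\downarrow}e_0\subseteq\delta^*\times\Sigma$, where $e_0\subseteq\delta_s^*\times\Sigma$ and ${\downarrow}$ acts on the first component.

By (O1) and (O2), the left quotient $x^{-1}e=\{(y,\sigma):(xy,\sigma)\in e\}$ is again a policy. If $x\preceq x'$, then $x^{-1}e\supseteq x'^{-1}e$. We call a set-valued map with this order-reversing property *antitone*.

A *segment* is a path whose transitions are all soft, except possibly the last. A policy $e$ *blocks* a segment if the segment has a prefix $ua$ with $a$ free and $(u,\mathrm{ev}(a))\in e$. Let $\mathrm{Seg}(q,e)$ be the set of unblocked segments from $q$. The policy is *safe for* $q\in Q^\uparrow$ if all these segments end in $Q^\uparrow$. The largest policy is safe for every $q\in Q^\uparrow$.

Let $\kappa=(a_1,\dots,a_i)$ be a sequence of distinct transitions such that $a_1$ leaves $q\in Q^\uparrow$, the transitions $a_1,\dots,a_{i-1}$ are soft, and $a_i$ is free. Let $W_\kappa$ consist of the words

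$$w=a_1v_1\cdots a_{i-1}v_{i-1},\qquad v_j\in\{a_1,\dots,a_j\}^*,$$

for which $wa_i$ is a path. If $W_\kappa\ne\emptyset$, we call ${\downarrow}W_\kappa\times\{\mathrm{ev}(a_i)\}$ an *elementary policy of* $q$.

The nonempty left quotients of elementary policies are called *basic*. They form a finite set $\mathcal J$, because each ${\downarrow}W_\kappa$ is regular. Let $\mathcal D$ be the set of all unions of basic policies, including $\emptyset$. It is closed under left quotients.

**Lemma 1.**

- (a) Every policy that is safe for $q$ contains a union of elementary policies of $q$ that is safe for $q$.
- (b) A basic policy contained in a finite union of policies is contained in one of them.

Let $\emptyset\ne N\subseteq Q^\uparrow$ and $e\in\mathcal D$. A *candidate* is a policy that is safe for every state of $N$ and is the union of $e$ with some elementary policies of states of $N$. Candidates exist by Lemma 1(a).

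Among the tuples $(\mathrm{Seg}(q,g))_{q\in N}$ of candidates $g$, choose one that is maximal under componentwise inclusion. Let $f(N,e)$ be an inclusion-minimal candidate with that tuple. All sets involved are regular, so $f$ is computable. It plays the role of the locally maximal decisions of [4], [5].

**Lemma 2.** Let $g\supseteq e$ be any policy. Suppose that, for all $q\in N$, it is safe for $q$ and $\mathrm{Seg}(q,g)\supseteq\mathrm{Seg}(q,f(N,e))$. Then $g\supseteq f(N,e)$.

### C. Completing Policies from Above

A disablement at one word is inherited by every word below it. We therefore let higher words choose first.

Give $P=\delta^*\times\delta_h$ the componentwise preorder. The following procedure takes an antitone map $b:P\to\mathcal D$ of inherited policies. It also takes sets $Z_q\subseteq P$, for $q\in Q^\uparrow$, of points at which the policy must be safe for $q$.

**Algorithm 1** (Completion of $b$ with respect to $(Z_q)$)

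1. Set $c=b$.
2. Let $U_q={\downarrow}\{p\in Z_q: c(p)\text{ is not safe for }q\}$ and $U=\bigcup_qU_q$. If $U=\emptyset$, return $c$.
3. For $\emptyset\ne N\subseteq Q^\uparrow$ and $e\in\mathcal D$, let $T_{N,e}$ be the set of $p\in U$ such that every $p'\in U$ with $p'\succeq p$ satisfies
$$\{q:p'\in U_q\}=N\quad\text{and}\quad c(p')=e.$$
4. For all $p$ simultaneously, add to $c(p)$ every $f(N,e)$ with $p\in{\downarrow}T_{N,e}$. Go to Step 2.

**Lemma 3.**

- (a) Algorithm 1 terminates. Its output $c$ is antitone and contains $b$ pointwise. The policy $c(p)$ is safe for $q$ whenever $p\in Z_q$, and it depends only on the inputs on ${\uparrow}p$.
- (b) Let $g$ be an antitone map from an up-set $P'\subseteq P$ to policies, with $g\supseteq b$ on $P'$. Suppose that, for all $q$ and all $p\in Z_q\cap P'$, the policy $g(p)$ is safe for $q$ and $\mathrm{Seg}(q,g(p))\supseteq\mathrm{Seg}(q,c(p))$. Then $g\supseteq c$ on $P'$.

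### D. The Supervisor

For a map $d:\delta^*\to\mathcal D$, let $L(d)$ be the set of runs that have no prefix $sa$ with $a$ free and $(\varepsilon,\mathrm{ev}(a))\in d(s)$. Consider the equations

$$d(\varepsilon)=f(\{q_0\},\emptyset),\qquad
d(xa)=\begin{cases}a^{-1}d(x),&a\in\delta_s,\\ c(x,a),&a\in\delta_h,\end{cases} \tag{2}$$

where $c$ is the output of Algorithm 1 for

$$b(x,h)=h^{-1}d(x),\qquad Z_q=\{(x,h)\in P: xh\in L(d)\text{ and } xh \text{ ends in }q\}. \tag{3}$$

The sets $Z_q$ refer to the closed loop $L(d)$ itself. This is where the construction departs from [13].

**Theorem 2.** Equations (2)–(3) have exactly one antitone solution $d$. The language $L(d)$ is a maximal solution and contains $M$.

The central step is that this recursion needs only finite memory.

**Theorem 3.** The map $d$ of Theorem 2 is computed by a finite Moore machine. In particular, $L(d)$ is regular.

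The proof describes the closed-loop state estimates and the disablements by finitely many down-sets. Every right quotient of these sets can be built from them using only union and the operation $(A,B)\mapsto{\downarrow}(A\setminus B)$. By Diego's theorem, these two operations generate only finitely many sets.

**Algorithm 2** (Maximal solution containing $M$)

1. Refine $G$ and compute $Q^\uparrow$. If $q_0\notin Q^\uparrow$, return "no solution".
2. Compute $\mathcal D$ and $f$.
3. Enumerate Moore machines $d:\delta^*\to\mathcal D$ until one is antitone and satisfies (2)–(3).
4. Return $L(d)$ and $\mathcal S_{L(d)}$.

**Theorem 4.** Let $G$ be a finite plant under a principal edit attack, and let $M\subseteq K\subseteq L(G)$ be nonempty, regular and closed. Algorithm 2 terminates and decides whether some solution contains $M$. If one does, the algorithm returns a regular maximal solution containing $M$ and a finite-state supervisor that realizes it.

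For instance, any nonempty output of [13, Algorithm 2] can be used as $M$ and enlarged to a maximal solution. Step 3 serves only to establish computability, and we claim no useful complexity bound.

**Example 2.** Let $L(G)$ be the prefix closure of $\{\alpha\mu,\mu\sigma,\sigma\}$, and let $K=\{\varepsilon,\alpha,\mu,\sigma\}$. Suppose that only $\alpha$ is uncontrollable, only $\mu$ is unobservable, and the only attack is the optional deletion of $\alpha$.

At the empty observation, the supervisor of [13] considers the strings $\varepsilon$, $\alpha$ and $\mu$ possible. It disables both $\mu$ and $\sigma$, and obtains $\{\varepsilon,\alpha\}$.

In the construction above, every safe policy contains ${\downarrow}\{\alpha\}\times\{\mu\}$. Since $\varepsilon\preceq\alpha$, this policy also blocks $\mu\sigma$, so it equals $d(\varepsilon)$. The result is the maximal solution $\{\varepsilon,\alpha,\sigma\}$.

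## V. Attacks without Finite-State Maximally Permissive Supervisors

**Theorem 5.** Consider a non-principal attack type that is replacement-only or has a secure event. There are a finite plant and a regular closed specification for which maximal solutions exist, but none is regular. The plant has one controllable event, which is also its only unobservable event, and there are no actuator attacks.

Theorems 1, 4 and 5 give a dichotomy.

**Corollary 1.** For an attack type that is replacement-only or has a secure event, the following are equivalent.

1. The type is principal.
2. CA-observability of closed languages is closed under intersection for every plant.
3. Every finite plant and regular closed specification that admit a solution admit a finite-state maximally permissive supervisor.

When these conditions hold, such a supervisor is computable.

**Remark 1.** Some restriction on the type is necessary in Theorem 5. Suppose every transition is soft, with the type principal or not. Then every run is a segment. Take $M=\{\varepsilon\}$. Lemma 1(a) and its proof remain valid with the subword order in place of $\preceq$.

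For a safe supervisor $\mathcal S$, consider the pairs $(x,\sigma)$ such that $\sigma\notin\Sigma_u$ is disabled at every observation of $x$. They form a policy that is safe for $q_0$. This policy contains one of finitely many safe unions $e$ of elementary policies. The finite-state supervisor that disables $\sigma$ exactly on $\Phi(\{x:(x,\sigma)\in e\})$ is safe and enables everything that $\mathcal S$ does. Hence a regular maximal solution exists whenever a solution does.

## VI. Conclusion

Under principal edit attacks, every feasible regular closed specification has a computable, regular, maximal CA-controllable and CA-observable sublanguage. It can be chosen to contain any feasible regular lower bound. For attack types that are replacement-only or have a secure event, finite-state maximal synthesis is always possible exactly when CA-observability is closed under intersection.

We have not determined the complexity of the synthesis problem. Nonblocking requirements and attack languages beyond edit attacks also remain open.

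## Appendix A: Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Statement (a) implies (b) because $\mathrm{sg}(x)\in\Phi(x)$. Statement (c) implies (a) because $\Phi$ is multiplicative.

Assume (b), and fix a way in which $x'$ produces $\mathrm{sg}(x)$. If the signature of a letter $a$ of $x$ is empty or is produced by insertion, then it lies in $\Phi(\varepsilon)$, so $a\preceq\varepsilon$. Otherwise it is the reading of a letter $a'$ of $x'$, so $a\preceq a'$. Every remaining letter $a'$ of $x'$ is read as $\varepsilon$, so $\varepsilon\preceq a'$. This gives (c).

If $s\in{\downarrow}\partial_\sigma L$, then $\Phi(s)\subseteq\Phi(\partial_\sigma L)$, and $s\sigma$ has no witness. Otherwise $\mathrm{sg}(s)$ is a witness, since (b) implies (a). This proves (1). ∎

*Theorem 1.* We have $\partial_\sigma(L_1\cap L_2)\subseteq\partial_\sigma L_1\cup\partial_\sigma L_2$. Hence (1) is preserved by intersection, which settles the principal case.

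Now suppose an event $t$ has no signature. Each $r\in R_t$ lies in $\Phi(u)$ for some $u\in\Sigma_o\cup\{\varepsilon\}$ with $\Phi(t)\not\subseteq\Phi(u)$. Since $\Phi(u)=I^*\Phi(u)I^*$, these sets cover $\Phi(t)$. An irredundant subcover gives $k\ge2$ and observations $r_1,\dots,r_k$ with

$$\Phi(t)\subseteq\bigcup_{j=1}^k\Phi(u_j),\qquad r_j\in\big(\Phi(t)\cap\Phi(u_j)\big)\setminus\bigcup_{i\ne j}\Phi(u_i). \tag{4}$$

Let $\sigma$ be unobservable, and let $L(G)$ be the closure of $\{t\sigma,u_1\sigma,\dots,u_k\sigma\}$. For $j=1,2$, the closure $K_j$ of $\{t\sigma,u_j\sigma,u_1,\dots,u_k\}$ is CA-observable. Indeed, only $\sigma$ is ever disabled, and $r_j$ is a witness for both $t\sigma$ and $u_j\sigma$.

The intersection $K_1\cap K_2$ contains $t\sigma$ and every $u_i$, but no $u_i\sigma$. By (4), the string $t\sigma$ has no witness in it. ∎

## Appendix B: Proofs of Lemmas 1–3

*Lemma 1.* We begin with a merging argument. Let $a_1v_1\cdots v_{j-1}a_j$ be a path with each $v_l\in\{a_1,\dots,a_l\}^*$. Let $v,v'\in\{a_1,\dots,a_j\}^*$ be paths from the target of $a_j$ to a common state. That state is the target of one of $a_1,\dots,a_j$. Hence some suffix $r$ of the first path leads from it back to the target of $a_j$.

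The path $vrv'$ is over $\{a_1,\dots,a_j\}$, has the same endpoints as $v$ and $v'$, and contains both as subwords. Merging factor by factor shows that any two words of $W_\kappa$ are subwords of a third.

(a) Let $e$ be safe for $q$. Let $\rho$ be a segment from $q$ that first leaves $Q^\uparrow$ with its last transition. It suffices to find an elementary policy of $q$ that is contained in $e$ and blocks $\rho$.

The last transition of $\rho$ occurs only once. Cutting $\rho$ at the first occurrences of its transitions therefore gives $\rho=a_1v_1\cdots v_{m-1}a_m$. For each free $a_i$, the elementary policy defined by $(a_1,\dots,a_i)$ blocks $\rho$.

Suppose none of these policies is contained in $e$. For each free $a_i$, choose $w_i\in W_{(a_1,\dots,a_i)}$ with $(w_i,\mathrm{ev}(a_i))\notin e$. Merge the corresponding factors of $\rho$ and of all the $w_i$. We obtain a segment $\rho^*$ ending with $a_m$, in which every occurrence of a free $a_i$ is preceded by a word $\succeq w_i$. Thus $e$ does not block $\rho^*$, which contradicts safety.

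(b) Suppose $xy,xy'\in{\downarrow}W_\kappa$. Both lie below a single $z\in W_\kappa$. By (O1), $z=z_1z_2=z_1'z_2'$ with $x\preceq z_1,z_1'$, $y\preceq z_2$ and $y'\preceq z_2'$. Say $z_2$ is at least as long as $z_2'$. Since $z$ is soft, $z_2'\preceq z_2$. So $z_2$ bounds both $y$ and $y'$, and $xz_2\in{\downarrow}W_\kappa$.

Basic policies are therefore directed. A directed set covered by finitely many down-sets lies in one of them. ∎

*Lemma 2.* Write $f$ for $f(N,e)$. By Lemma 1(a), $g$ contains a candidate $g_1$. For $q\in N$ we have

$$\mathrm{Seg}(q,g_1)\supseteq\mathrm{Seg}(q,g)\supseteq\mathrm{Seg}(q,f),$$

and maximality makes these sets equal.

Let $g'={\downarrow}(g\cap f\cap(\delta_s^*\times\Sigma))$, which contains $e$. Suppose $f$ blocks a segment from $q\in N$, and let $ua$ be its shortest blocked prefix. Both $f$ and $g$ allow $u$ and block $ua$, so $(u,\mathrm{ev}(a))\in g'$. Thus $g'$ has the same tuple of segments as $f$ and is safe for all $q\in N$.

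It follows that $g'$ contains a candidate $g_2$, which has the same tuple by maximality. Since $g_2\subseteq f$, minimality gives $f=g_2\subseteq g$. ∎

*Lemma 3.* (a) Step 4 adds policies on down-sets. Hence $c$ grows and remains antitone, while $U$ shrinks. Each step determines its result at $p$ from data on ${\uparrow}p$.

The pair $(\{q:p\in U_q\},c(p))$ is antitone in $p$ and takes finitely many values. Choosing a minimal value above $p$ in $U$ shows that every $p\in U$ lies below some $T_{N,e}$. If $T_{N,e}\neq\emptyset$, then $e$ is unsafe for the states of $N$, so $f(N,e)\supsetneq e$.

Consequently, the minimum over $p\in U$ of the number of basic policies contained in $c(p)$ strictly increases in each round. The algorithm therefore terminates. On termination, $U=\emptyset$ gives safety.

(b) We first show that

$$\text{the final value of }c\text{ on }T_{N,e}\text{ is }f(N,e). \tag{5}$$

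The sets $T_{N,e}$ of one round are disjoint and upward closed within $U$. So Step 4 assigns exactly $f(N,e)$ on $T_{N,e}$. Let $p\in T_{N,e}$, and let $p'\succeq p$ be a point of $Z_q$ whose policy was unsafe for $q$. Then $p'\in T_{N,e}$ and $q\in N$, so its policy is now safe for $q$. Thus $p$ leaves $U$ and is never changed again. This proves (5).

We now prove $g\supseteq c$ on $P'$ by induction on the rounds. Since $g$ is antitone, it suffices to show $g(p)\supseteq f(N,e)$ for $p\in T_{N,e}\cap P'$.

A policy is determined by its restriction to soft words, which is closed under subwords. By Higman's lemma [15], subword-closed languages over a finite alphabet have no infinite strictly descending chain. We can therefore choose $p^*\in U\cap{\uparrow}p$ with $g(p^*)$ minimal. Then $g$ is constant on $U\cap{\uparrow}p^*$.

For each $q\in N$, this set contains a point of $Z_q$, and that point lies in $T_{N,e}$. By the hypothesis and (5), $g(p^*)$ is safe for $q$ and $\mathrm{Seg}(q,g(p^*))\supseteq\mathrm{Seg}(q,f(N,e))$. Also $g(p^*)\supseteq e$ by induction. Lemma 2 gives $g(p)\supseteq g(p^*)\supseteq f(N,e)$. ∎

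## Appendix C: Proof of Theorem 2

*Existence and uniqueness.* By (O2), $X_n=\{x:\ell(x)\le n\}$ is an up-set. On $X_0$, the equations give $d(u)=u^{-1}d(\varepsilon)$, which is antitone.

Suppose $d$ is determined and antitone on $X_{n-1}$. Then $b$ and the $Z_q$ are determined on the up-set $P_n=X_{n-1}\times\delta_h$, and $b$ is antitone there. By Lemma 3(a), this determines $c$ on $P_n$, consistently with the earlier stages. Equation (2) then determines $d$ on $X_n$.

To prove that $d$ is antitone on $X_n$, induct on the length of an alignment. Consider $xa\preceq x'a'$ with $x\preceq x'$ and $a\preceq a'$, where $a,a'\in\delta\cup\{\varepsilon\}$. If $a'$ is hard, so is $a$, and we use that $c$ is antitone. Otherwise

$$d(x'a')=a'^{-1}d(x')\subseteq a^{-1}d(x)\subseteq d(xa).$$

*The language $L=L(d)$ is a solution containing $M$.* We claim that

$$(y,\sigma)\in d(x)\ \Rightarrow\ xy\notin F_\sigma. \tag{6}$$

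This property is preserved by the left quotients in (2) and (3). Every other pair in $d(x)$ belongs to an elementary policy of a state $q$ such that $x\preceq s$ for some run $s$ ending in $q$. For such a pair, $y\preceq w$ for some $w\in W_\kappa$, and the run $sw$ ends at the source of a free $\sigma$-transition. Thus $sw\notin F_\sigma$. Since $xy\preceq sw$ and $F_\sigma$ is an up-set, (6) follows.

Hence $D_\sigma=\{x:(\varepsilon,\sigma)\in d(x)\}$ is a down-set disjoint from $F_\sigma$. So for fixed and free transitions alike,

$$s\sigma\in L\iff s\in L,\ \ s\sigma\in L(G),\ \ s\notin D_\sigma. \tag{7}$$

It follows that $L$ contains $M$ and is CA-controllable. Also ${\downarrow}\partial_\sigma L\subseteq D_\sigma$, so $L$ is CA-observable by (1).

Call a run *fresh* if it is empty or ends with a hard transition. Let $s\in L$ be fresh and end in $q\in Q^\uparrow$. By (2), the segments $\rho$ with $s\rho\in L$ are exactly those of $\mathrm{Seg}(q,d(s))$. The policy $d(s)$ is safe for $q$, by the definition of $f$ or by Lemma 3(a). Induction on the level shows that all runs of $L$ end in $Q^\uparrow$. Thus $L\subseteq K$.

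*Maximality.* Let $L'\supseteq L$ be any solution. It contains $M$, so it is closed under fixed transitions and stays in $Q^\uparrow$. Define

$$d'(x)={\downarrow}\{(u,\sigma)\in\delta_s^*\times\Sigma: xu\in{\downarrow}\partial_\sigma L'\}.$$

This map is antitone, and $(y,\sigma)\in d'(x)$ implies $xy\in{\downarrow}\partial_\sigma L'$. Comparing the two policies on soft words gives $a^{-1}d'(x)\subseteq d'(xa)$ for every transition $a$.

Let $s\in L$ be fresh and end in $q$. By (1), $\mathrm{Seg}(q,d'(s))$ consists of the segments $\rho$ with $s\rho\in L'$. So $d'(s)$ is safe for $q$, and $\mathrm{Seg}(q,d'(s))\supseteq\mathrm{Seg}(q,d(s))$.

Lemma 2 gives $d'(\varepsilon)\supseteq d(\varepsilon)$, and hence $d'\supseteq d$ on $X_0$. Suppose $d'\supseteq d$ on $X_{n-1}$. Then $g(x,h)=d'(xh)$ satisfies the hypotheses of Lemma 3(b) on $P_n$, so $g\supseteq c$ there. Taking soft quotients gives $d'\supseteq d$ on $X_n$.

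Therefore $D_\sigma\subseteq{\downarrow}\partial_\sigma L'$ for all $\sigma$. By (1) and (7), $L'\subseteq L$. ∎

## Appendix D: Proofs of Theorems 3 and 4

For down-sets $A,B$ of a preorder, put $A\ominus B={\downarrow}(A\setminus B)$. For an arbitrary set $Y$ and a down-set $B$, note that ${\downarrow}(Y\setminus B)=({\downarrow}Y)\ominus B$.

We use Diego's theorem in the following form: *every finitely generated implicative semilattice is finite* ([16], [17]; see also [18]). The up-sets of a preorder form an implicative semilattice under intersection and Heyting implication. Taking complements turns these operations into $\cup$ and $\ominus$. Hence finitely many down-sets generate a finite family under $\cup$ and $\ominus$. Generated families are understood to contain $\emptyset$.

*Theorem 3.* The proof has three steps.

*Step 1: Algorithm 1 uses only $\cup$ and $\ominus$.* For $J\in\mathcal J$, let $B_J=\{p:J\subseteq c(p)\}$. We claim that, in every round, each $B_J$ belongs to the family generated by the sets ${\downarrow}Z_q$ and $\{p:J'\subseteq b(p)\}$, $J'\in\mathcal J$.

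The policy $c(p)$ is unsafe for $q$ exactly when it is contained in some $e\in\mathcal D$ that is unsafe for $q$. Therefore

$$U_q=\bigcup_{e\text{ unsafe for }q}\Big(({\downarrow}Z_q)\ominus\bigcup_{J\not\subseteq e}B_J\Big).$$

Given $(N,e)$, put

$$\mathcal F^+=\{U_q:q\in N\}\cup\{B_J:J\subseteq e\},\qquad
\mathcal F^-=\{U_q:q\notin N\}\cup\{B_J:J\not\subseteq e\}.$$

A point $p\in U$ belongs to $T_{N,e}$ exactly when $U\cap{\uparrow}p$ avoids all sets of $\mathcal F^-$ and is contained in all sets of $\mathcal F^+$. Hence

$${\downarrow}T_{N,e}=U\ominus\Big(\bigcup_{B\in\mathcal F^-}B\ \cup\bigcup_{B\in\mathcal F^+}(U\ominus B)\Big).$$

By Lemma 1(b), the next $B_J$ is the union of the current $B_J$ with the sets ${\downarrow}T_{N,e}$ for which $J\subseteq f(N,e)$. This proves the claim.

*Step 2: a finite family and one-letter quotients.* Define the down-sets

$$C_J=\{x:J\subseteq d(x)\},\qquad E_q={\downarrow}\{s\in L(d):s\text{ ends in }q\}.$$

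The sets $E_q$ record closed-loop state estimates: $x\in E_q$ exactly when $q$ is possible after observing $\mathrm{sg}(x)$.

Let $\mathcal B$ be the family generated by all $C_J$ and $E_q$. It is finite by Diego's theorem, and thus closed under arbitrary unions. It contains $D_\sigma=\bigcup\{C_J:(\varepsilon,\sigma)\in J\}$.

Write $B/y=\{x:xy\in B\}$. By Lemma 1(b), for every word $u$,

$$\{x:J\subseteq u^{-1}d(x)\}=\bigcup\{C_{J'}:J\subseteq u^{-1}J'\}. \tag{8}$$

For soft $u$, the left side is $C_J/u$.

For a down-set $B\subseteq P$ and $h\in\delta_h$, define the slice $B[h]=\{x:(x,h)\in B\}$. Slices commute with union, and

$$(A\ominus B)[h]=\bigcup_{h'\in\delta_h,\ h'\succeq h}\big(A[h']\ominus B[h']\big).$$

So the down-sets of $P$ whose slices all lie in $\mathcal B$ form a family closed under $\cup$ and $\ominus$. By (8), this family contains the sets $\{p:J\subseteq b(p)\}$. It also contains each ${\downarrow}Z_q$, because (7) gives

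$$({\downarrow}Z_q)[h]=\bigcup_{h'=(q',\sigma,q)\in\delta_h,\ h'\succeq h}(E_{q'}\ominus D_\sigma).$$

By Step 1, it contains the final sets $B_J$. Thus $C_J/h=B_J[h]\in\mathcal B$ for every hard $h$.

*Step 3: all right quotients.* We prove by induction on $n$ that $B/y\in\mathcal B$ whenever $B\in\mathcal B$ and $\ell(y)\le n$.

First take $B=C_J$. If $y$ is soft, apply (8). Otherwise write $y=y_0hu$ with $h$ hard and $u$ soft. Then $C_J/y=((C_J/u)/h)/y_0$. Step 2 gives $(C_J/u)/h\in\mathcal B$, and the induction hypothesis applies to $y_0$. The claim for the sets $D_\sigma$ follows by taking unions.

Next take $B=E_q$. By (O1) and (7),

$$E_q/y=\bigcup_{q',\rho}\Big(E_{q'}\ominus\bigcup_{ua\text{ a prefix of }\rho}D_{\mathrm{ev}(a)}/u\Big),$$

where $\rho$ ranges over the paths from $q'$ to $q$ with $\rho\succeq y$. By (O2), every $u$ here has level at most $n$. So $E_q/y\in\mathcal B$.

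Finally, quotients commute with union, and (O1) gives

$$(A\ominus B)/y=\bigcup_{y'\succeq y}\big((A/y')\ominus(B/y')\big).$$

Every $y'$ here has level at most $n$. The claim therefore passes from the generators to all of $\mathcal B$.

Each $C_J$ thus has finitely many right quotients and is regular. Since $d(x)=\bigcup\{J:x\in C_J\}$, a finite Moore machine computes $d$. By (7), $L(d)$ is regular. ∎

*Theorem 4.* The answer "no solution" is correct by Section IV-A. Suppose $q_0\in Q^\uparrow$.

By (O3), it is decidable whether a given Moore machine is antitone. For an antitone machine, the inputs (3) are given by regular slices, and the finitely many rounds of Algorithm 1 can be carried out on automata. So (2) can be tested.

By Theorem 3, some machine passes the test. By Theorem 2, any machine that passes it yields a maximal solution containing $M$. This solution is regular, so $\mathcal S_{L(d)}$ is finite-state. ∎

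## Appendix E: Proof of Theorem 5

We first turn a missing signature into a wildcard symbol. We then build a plant in which every regular maximal solution would have to compare two unbounded counts.

*Step 1: symbols.* Take $t,u_j,r_j$ as in (4). For a replacement-only type, no $u_j$ is empty, and we call $t,u_1,\dots,u_k$ *units*.

Otherwise there is a secure event $\#$. It differs from $t$ because it has a signature, and from each $u_j$ because no observation of $t$ contains it. The units are then $t\#,u_1\#,\dots,u_k\#$. Their observations are separated by the occurrences of $\#$. We suppress $\#$ from the notation, together with the final factor $I^*$, which is the same for all words of units.

In both cases, an observation of a word of $n$ units amounts to an $n$-tuple of observations of those units.

We choose words $x_0,y_0$, a set $\mathcal N_0$ of words of the same length, and observations $v,v'$ with

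$$\Phi(x_0)\subseteq\Phi(y_0)\cup\Phi(\mathcal N_0),$$
$$v\in(\Phi(x_0)\cap\Phi(y_0))\setminus\Phi(\mathcal N_0),\qquad v'\in\Phi(y_0)\setminus(\Phi(x_0)\cup\Phi(\mathcal N_0)).$$

- If $\Phi(u_1)\subseteq\Phi(t)$, take $x_0=u_1$, $y_0=t$, $\mathcal N_0=\emptyset$, $v=r_1$ and $v'=r_2$.
- Otherwise choose $o\in\Phi(u_1)\setminus\Phi(t)$. Take $x_0=tt$, $y_0=u_1u_1$, $\mathcal N_0=\{u_jt,\,tu_j:j\ge2\}$, $v=r_1r_1$ and $v'=oo$.

The set $\Omega$ of *symbols* consists of

$${?}=tx_0,\qquad\mathbf 0=u_1y_0,\qquad\mathbf 1=u_2y_0,$$

together with the words $u_jy_0$ for $j\ge3$ and the words of $t\mathcal N_0$. Every observation of $?$ is an observation of another symbol. Among all symbols, $r_1v$ is produced exactly by $?$ and $\mathbf 0$, and $r_1v'$ exactly by $\mathbf 0$. The observations $r_2v$ and $r_2v'$ play the same roles for $\mathbf 1$.

For words over $\Omega$, write $y\sqsubseteq x$ if $y$ is obtained from $x$ by replacing some occurrences of $?$, possibly none, with other symbols. A word without $?$ is *concrete*. Arguing position by position gives three facts.

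- **(F1)** Every observation of $x$ is an observation of some concrete $z\sqsubseteq x$.
- **(F2)** If $z\sqsubseteq y\sqsubseteq x$, then $\Phi(z)\cap\Phi(x)\subseteq\Phi(y)$.
- **(F3)** If $z\in\{\mathbf 0,\mathbf 1\}^*$ and $z\sqsubseteq x$, then some observation is produced by exactly those $y\in\Omega^*$ with $z\sqsubseteq y\sqsubseteq x$.

*Step 2: the plant.* Encode *cells* with values $0,1,?$ by $\mathbf{00},\mathbf{01},\mathbf 0?$. Encode a separator $\diamond$ by $\mathbf{10}$ and a tick $\tau$ by $\mathbf{11}$. The relation $\sqsubseteq$ preserves the positions of separators and ticks.

A *board* is a word $\alpha\diamond\beta\diamond$ whose halves $\alpha$ and $\beta$ each consist of at least two cells. We use five kinds of boards.

| Kind | Contents |
|---|---|
| hidden | all cells are $?$ |
| blank | all cells are $0$ |
| vertex | one $1$ in each half, and $0$ elsewhere |
| edge | one $1$ in one half, two $?$ in the other half, and $0$ elsewhere |
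| name | an edge with both $?$ replaced by $1$ |

Exactly two vertices lie $\sqsubseteq$-below an edge, and we call them its *endpoints*. For each board size this defines a rook's graph: two distinct vertices are adjacent when they agree in one half. Every vertex lies below some edge, and every name lies below exactly one edge.

A *node* is a word $H_1\cdots H_iV\tau^n$, where $i\ge1$, the $H_j$ are hidden boards, $V$ is a possibly empty sequence of vertices, and $i+n$ is even. Its *items* are obtained by replacing $H_i$ with an edge of the same size.

The node is *inner* if $i\ge2$ and $n\ge1$. In that case, each vertex $u\sqsubseteq H_i$ gives a *child* $H_1\cdots H_{i-1}uV\tau^{n-1}$. Every node has at most one parent.

A concrete word is *admissible with index $j$* if it has the form $YV\tau^n$, where:

- $V$ is a nonempty sequence of vertices and $j+n$ is even;
- if $j=1$, then $Y$ is empty;
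- if $j\ge2$, then $Y$ consists of $j-2$ blank boards followed by a name.

Let $\sigma$ be a new unobservable event, and let it be the only controllable event. With a bar denoting prefix closure, define the regular languages

$$K=\overline{\Omega^*\cup\{x\sigma\tau:x\text{ an item}\}},$$
$$L(G)=K\cup\{x\sigma\tau\sigma:x\text{ an item}\}\cup\{z\sigma:z\text{ concrete and not admissible}\}.$$

The nonempty closed CA-controllable sublanguages of $K$ are the languages $L_A=\overline{\Omega^*\cup A\sigma\tau}$, where $A$ is a set of items. The set $\partial_\sigma L_A$ consists of the items outside $A$, the inadmissible concrete words, and the strings $x'\sigma\tau$ with $x'\in A$. The last of these have the same observations as $x'\tau$.

Call a node *full* if all its items belong to $A$.

*Step 3: the solutions.* We claim that $L_A$ is a solution if and only if the following holds.

**(∗)** For every $x\in A$ that belongs to an inner node, the edge of $x$ has an endpoint whose child is not full.

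Suppose $L_A$ is a solution. Let $x\in A$ belong to the inner node $H_1\cdots H_iV\tau^n$, and let $w$ be a witness for $x\sigma$. By (F1), $w\in\Phi(z)$ for some concrete $z\sqsubseteq x$. This word must be admissible, say with index $j$.

All boards after the $i$-th are vertices, so $j\le i+1$. By parity, $j\le i$. Thus board $i$ of $z$ is an endpoint $u$ of the edge of $x$. Board $i-1$ of $z$ is a name or a vertex, so it lies below some edge $e'$.

Let $x'$ be the item with edge $e'$ of the child given by $u$. Then $z\sqsubseteq x'\tau\sqsubseteq x$, and (F2) gives $w\in\Phi(x'\tau)$. Hence $x'\notin A$, and this child is not full.

Conversely, assume (∗). Let $x\in A$ belong to the node $H_1\cdots H_iV\tau^n$. Choose an endpoint $u$ of its edge and, if $i\ge2$, an edge $e'\sqsubseteq H_{i-1}$. If the node is inner, choose them so that the corresponding item $x'$ of the child is outside $A$.

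Let $z\sqsubseteq x$ be the admissible word of index $i$ that has $u$ at position $i$ and, if $i\ge2$, the name of $e'$ at position $i-1$. Take the observation $w$ given by (F3). The only concrete word producing $w$ is $z$.

Suppose $w$ is produced by a word $y$ that is an item, or an item followed by $\tau$, with its edge at position $j$. Since $y\sqsubseteq x$, we have $j\le i$. If $j\le i-2$, then board $i-1$ of $y$ is a vertex, which contradicts $z\sqsubseteq y$. Parity now leaves two cases.

- The word $y$ is an item and $j=i$. Then $y=x\in A$.
- The word $y$ is an item followed by $\tau$ and $j=i-1$. Then the node is inner and $y=x'\tau$, with $x'\notin A$.

So $w$ is a witness for $x\sigma$, and the claim follows.

In particular, let $A$ consist of all items of the nodes with $\min(i-1,n)$ even. It satisfies (∗), and no strictly larger set does. Thus a maximal solution exists.

*Step 4: no maximal solution is regular.* Suppose $L_A$ is any regular maximal solution. A finite transducer maps each item to its node, so the set of full nodes is regular. Let a deterministic automaton with $m$ states recognize this set. From now on, consider only boards whose halves both have $m+1$ cells.

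For an inner node $\nu$, let $S_\nu$ be the set of vertices whose children are full. Call $\nu$ *open* if it is not inner or if $S_\nu$ is independent in the rook's graph. By (∗), every full node is open.

No $S_\nu$ is a maximal independent set. Such a set would consist of $m+1$ vertices $\alpha_l\diamond\beta_l\diamond$, with the $\alpha_l$ pairwise distinct and the $\beta_l$ pairwise distinct. For some $l\ne l'$, the automaton is in the same state after $H_1\cdots H_{i-1}\alpha_l$ and after $H_1\cdots H_{i-1}\alpha_{l'}$. Then $\alpha_l\diamond\beta_{l'}\diamond$ also belongs to $S_\nu$, which contradicts independence.

Now suppose an inner node $\nu$ and all its children are open. Choose $u\notin S_\nu$ such that $S_\nu\cup\{u\}$ is independent, and add to $A$ all items of the child given by $u$. The added items satisfy (∗) because that child is open. It is the only node that becomes full, and its only parent $\nu$ remains open. So (∗) still holds, which contradicts maximality.

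Thus an inner node whose children are all open is not open. On the other hand, an inner node with no open child has $S_\nu=\emptyset$ and is open. By induction, a node is open if and only if $\min(i-1,n)$ is even.

Let $H$ be the hidden board of the chosen size. A node $H^i\tau^n$ has no parent, so by maximality it is full whenever it is open. For even $i\ge2$ and even $n$, it follows that $H^i\tau^n$ is full if and only if $n<i$. This contradicts the regularity of the set of full nodes. ∎
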